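# Empirical Rademacher Regret Bounds Pass from Vectors to Matrices in Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for matrices often obey the same regret bounds as their vector counterparts, and Warmuth asked when this "free matrix lunch" occurs. We answer the question for a fully data-dependent benchmark, the empirical Rademacher complexity of the observed sequence. Fix any symmetric norm on $\mathbb R^n$, and suppose that some learner has regret at most $A$ times this complexity on every sequence. We prove that the corresponding unitarily invariant norm on $m\times n$ matrices admits the factor $O(\min\{A^3,\,A+\log\log n\})$. Dimension-free guarantees of this kind therefore exist for matrices exactly when they exist for vectors. The main tool is an online spectral truncation whose discarded rank is controlled by a log-determinant. As a special case, the optimal factor for Schatten-$p$ gains is $\Theta(\min\{p,\log n\})$, uniformly over $1\le p\le\infty$.

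## 1. Introduction

Spectral constraints are a standard way to express prior knowledge in multi-task learning, matrix prediction and principal component analysis. A matrix learner has to find singular vectors as well as singular values. In many examples its regret is nevertheless no larger than that of a learner who is given the singular vectors. Warmuth (2007) posed the open problem of determining when this happens.

For example, consider predicting with $\langle W,X_t\rangle$ under convex $1$-Lipschitz losses, where $W$ lies in a norm ball. For independent data, excess risk is controlled by the empirical Rademacher complexity of the inputs. Foster, Rakhlin and Sridharan (2017) studied when the same quantity controls regret on every individual sequence. By linearization and the contraction principle, it suffices to obtain such a bound in the following game.

Let $\|\cdot\|$ be a norm on a Euclidean space. In round $t$ the learner selects $w_t$ in the dual unit ball and then observes an arbitrary gain $g_t$. Put
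$$
\mathrm{Reg}(g)=\Big\|\sum_{t\le T} g_t\Big\|-\sum_{t\le T}\langle w_t,g_t\rangle,
\qquad
\mathrm{Rad}(g)=\mathbb E_\varepsilon\Big\|\sum_{t\le T}\varepsilon_tg_t\Big\|,
$$
where the $\varepsilon_t$ are independent uniform signs. The *adaptivity constant* of the norm is the infimum of all $A$ for which one strategy satisfies $\mathrm{Reg}(g)\le A\,\mathrm{Rad}(g)$ for every $T$ and every sequence.

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. For $m\ge n$, the unitarily invariant norms on $\mathbb R^{m\times n}$ are exactly the maps $G\mapsto\|\sigma(G)\|$, where $\|\cdot\|$ is symmetric and $\sigma(G)$ lists the singular values in decreasing order. Write $A_{\rm vec}$ and $A_{\rm mat}$ for the two adaptivity constants.

**Theorem 1.1 (Transfer of Data-Dependent Regret).** There is an absolute constant $C$ such that, for every symmetric norm on $\mathbb R^n$ and every $m\ge n$,
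$$
A_{\rm vec}\ \le\ A_{\rm mat}\ \le\ C\min\big\{A_{\rm vec}^3,\ \ A_{\rm vec}+\log(1+\log n),\ \ 1+\log n\big\}.
$$

The difficulty is that $\mathrm{Rad}(G)$ is not determined by the spectra of the individual gains. It can be small because the gains split into a part with few rows and a part with few columns, in bases that are known only in hindsight. The learner must compete with that splitting at all spectral scales at once.

### 1.1 Adaptive Regret and Martingale Theory

Three lines of work bear on the problem. **Matrix online learning** has produced matching vector and matrix bounds for particular algorithms and regularizers (Tsuda et al., 2005; Koolen et al., 2011; Kakade et al., 2012). Matrix analogues of AdaGrad (Duchi et al., 2011) give data-dependent bounds for particular norms, in terms of row or column covariances of the whole sequence (Gupta et al., 2018; Foster et al., 2018; Jiang et al., 2026).

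**Martingale methods** provide the closest earlier result. Foster et al. (2017) obtain Rademacher-type regret bounds from the unconditional martingale difference (UMD) property, and show that a one-sided form of it (Garling, 1990) is necessary. Their constants for Schatten-$p$ norms diverge as $p\to1$. To our knowledge, no comparison of $A_{\rm mat}$ with $A_{\rm vec}$ has been published for general symmetric norms.

**Noncommutative probability** describes Rademacher averages through optimal row and column splittings (Lust-Piquard and Pisier, 1991; Pisier and Ricard, 2017; Cadilhac, 2019). These splittings depend on the entire sequence. The martingale inequalities of Pisier and Xu (1997) use adapted splittings, and conditioning an offline splitting is not a bounded operation at the trace-norm endpoint.

### 1.2 Schematic Overview

We first reduce regret to an inequality for compensated sums and pass to symmetric matrices (Section 2). We then decompose the gains online into levels. Level $l$ has variance $O(4^l)$ and is carried by a growing set of rows and columns, whose size is controlled by the Rademacher sum (Section 3). The singular values of each level are dominated by a few scalar variables (Section 4). The vector regret bound controls these variables (Section 5), which proves the theorem (Section 6).

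### 1.3 Contributions

1. **Transfer for All Norms.** A family of unitarily invariant norms has bounded adaptivity constants if and only if the underlying family of symmetric norms does.
2. **Online Spectral Truncation.** A greedy procedure separates a matrix sequence into a bounded-variance part and a low-rank part. It competes with the offline factorization at every threshold (Theorem 3.2).
3. **Sharp Schatten Constants.** We determine $A_{\rm mat}$ up to absolute factors for all Schatten norms (Corollary 7.1).

## 2. Norms, Processes and Conventions

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\log_+=\max\{\log,0\}$.

### 2.1 Symmetric Norms and Embedding

For a matrix $X$, let $\|X\|_{(k)}$ be the sum of its $k$ largest singular values, padded with zeros if needed. We write $\|X\|_{\rm op}$, $\|X\|_F$ and $\|X\|_1$ for the operator, Frobenius and trace norms.

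Symmetric norms are monotone in the absolute values of the coordinates. They also satisfy *Fan dominance*: if $x,y\in\mathbb R^n_+$, $x$ is nonincreasing, and $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k$, then $\|x\|\le\|y\|$ (Bhatia, 1997).

The Jordan–Wielandt embedding
$$
\widehat G=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}
$$
repeats each nonzero singular value twice. Hence $\|G\|_{(k)}\le\|\widehat G\|_{(k)}\le2\|G\|_{(k)}$.

### 2.2 Adapted Processes

Unless stated otherwise, probability spaces are finite, with a filtration $(\mathcal F_t)_{t\le T}$. Stopping times take values in $\{1,\dots,T,\infty\}$. The *compensated sum* of an adapted process is
$$
\mathcal M[g]=\sum_{t\le T}(g_t-\mathbb E_{t-1}g_t).
$$
The following minimax argument is standard; compare Foster et al. (2017).

**Lemma 2.1 (Regret and Compensated Sums).** Let $A$ be the adaptivity constant of a norm.

1. Every martingale difference sequence satisfies $\mathbb E\|\sum_t d_t\|\le A\,\mathbb E\,\mathrm{Rad}(d)$.
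2. If $\mathbb E\|\mathcal M[g]\|\le A'\,\mathbb E\,\mathrm{Rad}(g)$ for all adapted $g$, then $A\le A'$.

*Proof.* The first claim holds because $\mathbb E\langle w_t,d_t\rangle=0$.

For the second, the strategies form a product of copies of the compact dual ball, indexed by histories. Each gain sequence imposes a closed condition. By Tychonoff's theorem, it suffices to satisfy finitely many sequences, which we pad with zeros to a common length.

The payoff $\mathrm{Reg}-A'\,\mathrm{Rad}$ is affine in the strategy. By the minimax theorem, we may therefore assume that the sequence is drawn from a known distribution. Choosing $w_t$ to maximize $\langle w_t,\mathbb E_{t-1}g_t\rangle$ gives
$$
\mathbb E\,\mathrm{Reg}=\mathbb E\Big\|\sum_t g_t\Big\|-\sum_t\mathbb E\|\mathbb E_{t-1}g_t\|\le\mathbb E\|\mathcal M[g]\|\le A'\,\mathbb E\,\mathrm{Rad}(g).\qquad\square
$$

### 2.3 Two Matrix Inequalities

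**Noncommutative Khintchine Inequality** (Lust-Piquard and Pisier, 1991; Haagerup and Musat, 2007). We use its dual form. If the $v_t$ are symmetric and $\sum_t v_t^2\preceq I$, then all square matrices $Y_t$ satisfy
$$
\sum_t\operatorname{tr}(Y_tv_t)\le\sqrt3\ \mathbb E_\varepsilon\Big\|\sum_t\varepsilon_tY_t\Big\|_1.\tag{1}
$$

**Lieb's Inequality** (Tropp, 2012, Corollary 3.3). For a fixed symmetric $H$ and a random symmetric $Z$,
$$
\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^Z\big).\tag{2}
$$

## 3. Online Spectral Truncation

This section is deterministic. We begin with the offline benchmark, a version of the factorization of Cadilhac (2019); see also Pisier and Ricard (2017).

**Lemma 3.1 (Two-Sided Factorization).** For symmetric $d\times d$ matrices $G_1,\dots,G_T$, there are $B\succeq0$ and symmetric $v_t$ such that, for all $k$,
$$
G_t=Bv_t+v_tB,\qquad\sum_tv_t^2\preceq I,\qquad\|B\|_{(k)}\le3\,\mathbb E_\varepsilon\Big\|\sum_t\varepsilon_tG_t\Big\|_{(k)}.
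$$

*Proof.* Put $X=\sum_t\varepsilon_tG_t$. We may assume that $\eta=\mathbb E\|X\|_{\rm op}/d$ is positive. For $B\succ0$, let $v_t$ solve $Bv_t+v_tB=G_t$. Since $\langle G_t,v_t\rangle\ge0$, the function
$$
\operatorname{tr}B+\tfrac12\sum_t\langle G_t,v_t\rangle+\eta^2\operatorname{tr}B^{-1}
$$
attains its minimum at some $B\succ0$. Stationarity reads $\sum_t v_t^2+\eta^2B^{-2}=I$. In particular, $\sum_t v_t^2\preceq I$ and $B\succeq\eta I$.

For $k\le d$, let $P$ project onto $k$ leading eigenvectors of $B$. Because $\operatorname{tr}(Pv_tBv_t)\ge0$,
$$
\operatorname{tr}(PB)\le\sum_t\operatorname{tr}(PBv_t^2)+k\eta\le\sum_t\operatorname{tr}(PG_tv_t)+k\eta .
$$
By (1), this is at most $\sqrt3\,\mathbb E\|PX\|_1+\mathbb E\|X\|_{\rm op}\le3\,\mathbb E\|X\|_{(k)}$. $\square$

**The Truncation Procedure.** Fix $\theta>0$. Let time $s$ run through $[0,T]$, with $G(s)=G_t$ on $(t-1,t]$. Maintain an orthogonal projection $R(s)$ and a matrix $V(s)$, starting from $R=I$ and $V=0$, with
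$$
V'(s)=\big(R(s)G(s)R(s)\big)^2 .
$$
Whenever $V$ has a unit eigenvector $y\in\operatorname{ran}R$ with eigenvalue $\theta^2$, replace $R$ by $R-yy^\top$, and repeat until none remains. There are at most $d$ removals. Output
$$
G_t^\theta=\int_{t-1}^tR(s)G_tR(s)\,ds,\qquad R_t^\theta=R(t).
$$
Both outputs depend only on $G_1,\dots,G_t$. The decreasing projections are in the spirit of Cuculescu (1971). The essential point is the logarithmic rank bound below.

**Theorem 3.2 (Online Spectral Truncation).** Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of the matrix $B$ in Lemma 3.1. Then
$$
\sum_t(G_t^\theta)^2\preceq\theta^2I,\qquad R_t^\theta(G_t-G_t^\theta)R_t^\theta=0,\qquad\dim\ker R_T^\theta\le C\sum_i\log_+\frac{8\beta_i}{\theta}.
$$

*Proof.* The increments of $V$ are supported on $\operatorname{ran}R$. Thus $V$ commutes with $R$, acts as $\theta^2$ on $\ker R$, and satisfies $V\preceq\theta^2I$. Operator convexity of the square gives the first claim. The second follows from $R(t)R(s)=R(t)$ for $s\le t$. It remains to bound the number $r$ of removals.

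**Separating the Large Eigenvalues.** Set $\gamma=\theta/4$, and let $q$ count the eigenvalues $\beta_i>\gamma$. Let $U\in\mathbb R^{d\times q}$ contain the corresponding orthonormal eigenvectors. We work in $\mathbb R^{d+q}$, extending $G_t,v_t,V$ by zero and $R$ by the identity. Define
$$
F=\begin{bmatrix}BU\\\gamma I_q\end{bmatrix},\qquad
Z=\begin{bmatrix}B(I-UU^\top)&0\\-\gamma U^\top&0\end{bmatrix},\qquad H_t=Zv_t+v_tZ^\top .
$$
Then $B\oplus0=F\,[\,U^\top\ \ 0\,]+Z$ and $\|Z\|_{\rm op}\le\gamma$. Consequently
$$
\sum_tH_t^2\preceq2\sum_t\big(Zv_t^2Z^\top+v_tZ^\top Zv_t\big)\preceq4\gamma^2I .
$$
Put $H(s)=H_t$ on $(t-1,t]$. Let $\Pi(s)$ project onto $\operatorname{ran}(R(s)F)$, and let $S=R-\Pi$. Since $SF=0$, we have $SGS=SHS$.

**Tracking the Moving Projector.** The Gram matrix $F^\top RF$ always dominates $\gamma^2I_q$, and its initial determinant is $\prod_{i\le q}(\beta_i^2+\gamma^2)$. Removing $y$ multiplies the determinant by $1-|\Pi y|^2$, where $\Pi$ is taken just before the removal. Hence
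$$
\sum_{\text{removals}}|\Pi y|^2\le L:=\sum_{i\le q}\log\big(1+\beta_i^2/\gamma^2\big).
$$
If $\Pi y=0$, the removal leaves $\Pi$ unchanged. Otherwise it fixes the vectors of $\operatorname{ran}\Pi$ that are orthogonal to $\Pi y$, and turns the direction $\Pi y$ through an angle with sine $|\Pi y|$. The nonzero eigenvalues of the jump of $\Pi$ are then $\pm|\Pi y|$.

Suppose that $D(s)\succeq0$ and $\int_0^TD\preceq cI$. Writing $\Pi(s)$ as its initial value plus its jumps gives
$$
\int_0^T\operatorname{tr}(\Pi D)\le c\Big(q+\sum_{\text{removals}}|\Pi y|\Big)\le c\big(q+\sqrt{rL}\big).\tag{3}
$$

**Counting the Removals.** Let $Y=RGR$ and $P=I-R(T)$. Then
$$
r\theta^2=\operatorname{tr}(PV(T))=\int_0^T\|PY\|_F^2 .
$$
We have $Y=\Pi Y+SY\Pi+SHS$, and $P$ commutes with every $R(s)$. Therefore
$$
\|PY\|_F\le2\|\Pi Y\|_F+\|\Pi H\|_F+\|PH\|_F .
$$
Take $L^2[0,T]$ norms and apply (3) with $D=Y^2$ and $D=H^2$:
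$$
\theta\sqrt r\le(2\theta+2\gamma)\big(q+\sqrt{rL}\big)^{1/2}+2\gamma\sqrt r .
$$
It follows that $r\le25(q+\sqrt{rL})$, and so $r\le50q+625L$. Finally, $q\le2L$ and $L\le2\sum_i\log_+(8\beta_i/\theta)$. $\square$

**Corollary 3.3 (Level Decomposition).** Let $G_t\in\mathbb R^{m\times n}$ and $b=\mathbb E_\varepsilon\,\sigma(\sum_t\varepsilon_tG_t)$, with $b_i=0$ for $i>n$. For each $l\in\mathbb Z$ there are symmetric matrices $X_t^l$ and projections $I=Q_0^l\succeq Q_1^l\succeq\cdots$, with $X^l_t,Q^l_t$ depending only on $G_1,\dots,G_t$, such that
$$
\widehat G_t=6\sum_l2^lX_t^l,\qquad\sum_t(X_t^l)^2\preceq\tfrac14I,\qquad Q_t^lX_t^lQ_t^l=0 .
$$
Moreover, with $\rho_t^l=\dim\ker Q_t^l$ and $a_i=\sum_l2^l\mathbf 1\{\rho_T^l\ge i\}$,
$$
\sum_{i\le k}a_i\le C\sum_{i\le k}b_i\qquad\text{for all }k\ge1.\tag{4}
$$

*Proof.* Run the procedure on $(\widehat G_t)$ at every threshold $2^l$, and put
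$$
X_t^l=\big(\widehat G_t^{\,2^{l+1}}-\widehat G_t^{\,2^l}\big)/(6\cdot2^l).
$$
Let $Q_t^l$ project onto $\operatorname{ran}R_t^{2^l}\cap\operatorname{ran}R_t^{2^{l+1}}$. The truncation tends to zero as $\theta\to0$ and equals $\widehat G_t$ for large $\theta$, so the series telescopes. The other two properties follow from Theorem 3.2, using the triangle inequality for $(X_t)\mapsto\|\sum_tX_t^2\|_{\rm op}^{1/2}$.

For (4), write $\sum_{i\le k}a_i=\sum_l2^l\min\{k,\rho_T^l\}$. Levels with $2^l\le8\beta_k$ contribute at most $16k\beta_k$. By Theorem 3.2, the remaining levels contribute at most
$$
C\sum_{i<k}\sum_l2^l\log_+(8\beta_i/2^l)\le C\sum_{i<k}\beta_i .
$$
Lemma 3.1 gives $\sum_{i\le k}\beta_i\le6\sum_{i\le k}b_i$. $\square$

**Remark 3.4.** A rank bound of order $\sum_i\beta_i/\theta$ would not suffice, because the sum over levels would diverge.

## 4. Singular Values of a Single Level

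The first estimate combines (2) with the intrinsic-dimension device of Minsker (2017).

**Lemma 4.1 (Exponential Ky Fan Bound).** Let $X_t$ be adapted symmetric matrices with $\sum_tX_t^2\preceq\frac14I$ and $\sum_t\operatorname{tr}X_t^2\le\nu$ on every path. For every $k\ge1$,
$$
\mathbb E\exp\big(\|\mathcal M[X]\|_{(k)}/(2k)\big)\le3(1+\nu/k).
$$

*Proof.* Put $M=\mathcal M[X]$ and $V=\sum_tX_t^2$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$,
$$
\log\mathbb E_{t-1}e^{X_t-X_t^2}\preceq\mathbb E_{t-1}e^{X_t-X_t^2}-I\preceq\mathbb E_{t-1}X_t .
$$
Iterating (2) gives $\mathbb E\operatorname{tr}e^{M-V}\le\operatorname{tr}I$. As $\mathbb EM=0$, the nonnegative function $\varphi(x)=e^x-1-x$ satisfies $\mathbb E\operatorname{tr}\varphi(M-V)\le\nu$.

Let $u_\pm=\frac1k\sum_{i\le k}\lambda_i(\pm M)_+$, with eigenvalues in decreasing order. We have $\lambda_i(M)\le\lambda_i(M-V)+\frac14$ and $e^{x_+}\le2+2\varphi(x)$. Convexity then gives $\mathbb Ee^{u_+}\le3(1+\nu/k)$. The same holds for $u_-$, on replacing $X$ by $-X$. Conclude with $\|M\|_{(k)}\le k(u_++u_-)$ and Cauchy–Schwarz. $\square$

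Call $\xi\ge0$ *light after* a stopping time $\tau$ if it vanishes on $\{\tau=\infty\}$ and $\mathbb P(\xi>u\mid\mathcal F_\tau)\le Ce^{-u/C}$ for all $u$. A sum of boundedly many light variables is light. After division by an absolute constant, a light variable satisfies
$$
\xi\ge0,\qquad\xi=0\text{ on }\{\tau=\infty\},\qquad\mathbb E[e^\xi\mid\mathcal F_\tau]\le2.\tag{5}
$$

Let $x_t$ be adapted and vanish unless $t>\tau$. Applying Lemma 4.1 conditionally to $\widehat x_t/2$, with $k=1$, yields two facts.

- **(L1)** If the $x_t$ are Euclidean vectors with $\sum_t|x_t|^2\le1$, then $|\mathcal M[x]|$ is light after $\tau$.
- **(L2)** If the $x_t$ are nonnegative scalars with $\sum_tx_t\le1$, then $\sum_t\mathbb E_{t-1}x_t$ is light after $\tau$.

**Lemma 4.2 (Scalar Domination of a Level).** Let $X_t$ be adapted symmetric matrices and let $I=Q_0\succeq Q_1\succeq\cdots$ be adapted projections. Assume $\sum_tX_t^2\preceq\frac14I$ and $Q_tX_tQ_t=0$. For $j\ge0$, put
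$$
\rho_t=\dim\ker Q_t,\qquad\tau_j=\min\{t:\rho_t\ge2^j\},\qquad h_j=\sum_t\mathbb P(\tau_j=t\mid\mathcal F_{t-1}).
$$
There are variables $\xi_j$ satisfying (5) for $\tau_j$ such that, for every $j\ge0$,
$$
\|\mathcal M[X]\|_{(2^j)}\le C\sum_{i=0}^j2^iy_i,\qquad
y_i=\mathbf 1\{\tau_i<\infty\}+h_i+\xi_i+\log_+\frac{\rho_T}{2^i}.
$$

*Proof.* If a symmetric $Y$ satisfies $QYQ=0$, then $\operatorname{rank}Y\le2\dim\ker Q$ and $\|Y\|_F^2\le2\|(I-Q)Y\|_F^2$. Since $Q_tX_sQ_t=0$ for $s\le t$,
$$
\|X_t\|_1\le\rho_t,\qquad\sum_{s\le t}\operatorname{tr}X_s^2\le\rho_t/2.\tag{6}
$$
In particular, $X_t=0$ before $\tau_0$. Divide the other rounds into the epochs $\tau_i\le t<\tau_{i+1}$ for $i<j$, and the late rounds $t\ge\tau_j$.

**Contribution of an Epoch.** Fix $i$ and let $k=2^i$. We bound the trace norm of the epoch's compensated sum. By (6), the entry term $X_t\mathbf 1\{\tau_i=t<\tau_{i+1}\}$ contributes at most $2k(\mathbf 1\{\tau_i<\infty\}+h_i)$.

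Let $\chi_t=\mathbf 1\{\tau_i<t<\tau_{i+1}\}$, and split the remaining terms as
$$
Y_t=\chi_tQ_{t-1}X_tQ_{t-1},\qquad Y_t'=\chi_tX_t-Y_t .
$$
The matrix $Y_t$ has rank at most $2(\rho_t-\rho_{t-1})$, so $\sum_t\|Y_t\|_1\le2k$. By the triangle inequality and (L2), $\|\mathcal M[Y]\|_1/k$ is light after $\tau_i$.

Let $t_*\le T$ be the last time with $\rho_{t_*}<2k$. Both $Y_t'$ and $\mathbb E_{t-1}Y_t'$ vanish unless $t-1\le t_*$, and both have zero compression to $\operatorname{ran}Q_{t-1}$. Thus $Q_{t_*}\mathcal M[Y']Q_{t_*}=0$, which gives
$$
\|\mathcal M[Y']\|_1\le2\sqrt k\,\|\mathcal M[Y']\|_F .
$$
By (6), $\sum_t\|Y_t'\|_F^2\le k$. Hence $\|\mathcal M[Y']\|_1/k$ is light after $\tau_i$, by (L1).

**Contribution of the Late Rounds.** Now let $k=2^j$. The entry term $X_t\mathbf 1\{t=\tau_j\}$ contributes at most $\mathbf 1\{\tau_j<\infty\}+h_j$ in operator norm, and at most $k$ times this in $\|\cdot\|_{(k)}$. For integers $s\ge1$, define
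$$
M=\mathcal M\big[X_t\mathbf 1\{\tau_j<t\}\big],\qquad M_s=\mathcal M\big[X_t\mathbf 1\{\tau_j<t<\tau_{j+s}\}\big],
$$
$$
h_s'=\sum_t\mathbb P(\tau_j<t=\tau_{j+s}\mid\mathcal F_{t-1}).
$$
By (L2), each $h'_s$ is light after $\tau_j$. By (6) and Lemma 4.1,
$$
\mathbb P\big(\|M_s\|_{(k)}>ku\mid\mathcal F_{\tau_j}\big)\le3\cdot2^se^{-u/2}.
$$
A union bound shows that, for a large absolute constant $C_1$, the variable
$$
\zeta=\sup_{s\ge1}\big(\|M_s\|_{(k)}/k+h_s'-C_1s\big)_+
$$
is light after $\tau_j$.

If $\tau_j=\infty$, then $M=0$. Otherwise choose $s$ with $2^{j+s-1}\le\rho_T<2^{j+s}$. On this path $\tau_{j+s}=\infty$, so
$$
M-M_s=-\sum_t\mathbb E_{t-1}\big[X_t\mathbf 1\{\tau_j<t=\tau_{j+s}\}\big],
$$
which has operator norm at most $h'_s$. Therefore $\|M\|_{(k)}/k\le\zeta+C_1\big(1+\log_2(\rho_T/k)\big)$.

**Combining Terms.** For each index, add its two light epoch variables and its variable $\zeta$. Normalizing this sum gives $\xi_j$, and the triangle inequality gives the claim. $\square$

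## 5. Consequences of a Vector Regret Bound

Fix a symmetric norm on $\mathbb R^n$. Lemma 2.1 with one round gives $A_{\rm vec}\ge1$. Let $\mu,\Gamma\ge1$ be the best constants in
$$
\mathbb E\Big\|\sum_t\mathbb E_{t-1}x_t\Big\|\le\mu\,\mathbb E\Big\|\sum_tx_t\Big\|,\qquad
\mathbb E\Big\|\sum_td_t\Big\|\le\Gamma\,\mathbb E\Big\|\Big(\sum_td_t^2\Big)^{1/2}\Big\|.\tag{7}
$$
Here $x_t\in\mathbb R^n_+$ is any adapted process, $d_t$ is any martingale difference sequence driven by one fair coin per step, and squares are coordinatewise.

**Lemma 5.1 (Compensators).** We have $\mu\le2A_{\rm vec}$.

*Proof.* We slow the process down. At stage $t$, toss independent coins with success probability $\eta$ until the first success. At each toss, output $-\eta\,\mathbb E_{t-1}x_t$. At the success, reveal $\mathcal F_t$ and add $x_t$ to the output.

The outputs are martingale differences. If stage $t$ takes $K_t$ tosses, their sum is
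$$
\sum_tx_t-\sum_t\eta K_t\,\mathbb E_{t-1}x_t .
$$
Their Rademacher average is at most $\|\sum_tx_t\|+c\,\eta(\sum_tK_t)^{1/2}$, where $c$ depends on the process and the norm but not on $\eta$.

Apply Lemma 2.1 to a fixed number of tosses, and let that number grow, using dominated convergence. The $K_t$ are independent of $x$ and have mean $1/\eta$. Jensen's inequality therefore gives
$$
\mathbb E\Big\|\sum_t\mathbb E_{t-1}x_t\Big\|\le(1+A_{\rm vec})\,\mathbb E\Big\|\sum_tx_t\Big\|+cA_{\rm vec}\sqrt{\eta T}.
$$
Let $\eta\to0$. $\square$

The next lemma is a quantitative form of classical concavity arguments for lattices (Lindenstrauss and Tzafriri, 1979). Write $(\mathsf Hx)_i=\sum_{j\ge i}x_j/j$.

**Lemma 5.2 (Hardy and Khintchine Bounds).** Every nonincreasing $b\in\mathbb R^n_+$ satisfies $\|\mathsf Hb\|\le C\mu\|b\|$. Moreover, $\Gamma\le C\sqrt\mu\,A_{\rm vec}$.

*Proof.* **Averaging Inequality.** Let $N=\lceil e^{2\mu}\rceil$, and present $N$ nonnegative vectors in uniformly random order. In $\sum_t\mathbb E_{t-1}x_t$, the vector presented last has coefficient $\sum_{s\le N}1/s\ge2\mu$. By (7), the average of the $N$ norms is at most half the norm of the sum. Grouping and iterating gives
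$$
N^{-r}\sum_{s\le N^r}\|x_s\|\le2^{-r}\Big\|\sum_{s\le N^r}x_s\Big\|\qquad(x_s\in\mathbb R^n_+,\ r\ge0).\tag{8}
$$

**Hardy Bound.** Split $b$ according to the index modulo $N^r$. Each piece, after rearrangement, dominates $(b_{iN^r})_i$. By (8), this vector has norm at most $2^{-r}\|b\|$. It remains to use
$$
(\mathsf Hb)_i\le(1+\log N)\sum_{r\ge0}b_{iN^r}.
$$

**Khintchine Bound.** Fix $z\in\mathbb R^n_+$ and events $E_i$ of probability at most $N^{-r}$, with arbitrary dependence. Take $N^r$ independent copies of this family. Let $x_s(i)=z_i$ if $E_i$ occurs in copy $s$ and in no other, and let $x_s(i)=0$ otherwise.

Then $\sum_sx_s\le z$. Given copy $s$, the mean of $x_s(i)$ is at least $z_i\mathbf 1_{E_i}/e$. By (8) and Jensen's inequality,
$$
\mathbb E\|(z_i\mathbf 1_{E_i})_i\|\le e\,2^{-r}\|z\|.
$$
If $\xi_i\ge0$ and $\mathbb Ee^{\xi_i}\le2$, apply this to $E_i=\{\xi_i>1+r\log N\}$ and sum over $r$. The result is $\mathbb E\|(z_i\xi_i)_i\|\le C\mu\|z\|$.

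For fixed vectors $d_t$, take $z=(\sum_td_t^2)^{1/2}$ and write $|\sum_t\varepsilon_td_t(i)|=z_iu_i$. Then $\mathbb Ee^{u_i^2/4}\le2$ and $u_i\le\sqrt\mu+u_i^2/(4\sqrt\mu)$. Thus $\mathrm{Rad}(d)\le C\sqrt\mu\,\|z\|$, and Lemma 2.1 bounds $\Gamma$. $\square$

**Lemma 5.3 (Removing Light Factors).** Suppose that all transition probabilities of the filtration are dyadic rationals. Take finitely many fixed vectors $c_\alpha\in\mathbb R^n_+$ and pairs $(\tau_\alpha,\xi_\alpha)$ satisfying (5). Then
$$
\mathbb E\Big\|\sum_\alpha\xi_\alpha c_\alpha\Big\|\le(2+4\Gamma^2)\ \mathbb E\Big\|\sum_\alpha\mathbf 1\{\tau_\alpha<\infty\}c_\alpha\Big\|.
$$
If every $c_\alpha$ is a multiple of one of $K$ fixed vectors, the factor may be replaced by $2+\log K$.

*Proof.* Write $\chi_\alpha=\mathbf 1\{\tau_\alpha<\infty\}$ and $Z_0=\mathbb E\|\sum_\alpha\chi_\alpha c_\alpha\|$.

**General Vectors.** Generate each transition with finitely many fresh fair coins. Let $p_{\alpha,s}$ be the conditional mean of $e^{\xi_\alpha}$ after $s$ coins. Set $\delta_{\alpha,s}=p_{\alpha,s}/p_{\alpha,s-1}-1$ for coins tossed after round $\tau_\alpha$, and $\delta_{\alpha,s}=0$ otherwise. These are martingale differences with values in $(-1,1)$.

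Put $S_\alpha^2=\sum_s\delta_{\alpha,s}^2$. From $\log(1+\delta)\le\delta-\delta^2/4$ and (5), we obtain
$$
\xi_\alpha+S_\alpha^2/4\le\chi_\alpha+\sum_s\delta_{\alpha,s}.
$$
Let $Z=\mathbb E\|\sum_\alpha(\xi_\alpha+S_\alpha^2/4)c_\alpha\|$. Apply (7) to $d_s=\sum_\alpha\delta_{\alpha,s}c_\alpha$ and use Minkowski's inequality in each coordinate. This gives
$$
Z\le Z_0+\Gamma\,\mathbb E\Big\|\sum_\alpha S_\alpha c_\alpha\Big\|\le Z_0+\tfrac12Z+2\Gamma^2Z_0,
$$
where the last step uses $\Gamma S_\alpha\le S_\alpha^2/8+2\Gamma^2\chi_\alpha$. Rearranging proves the first claim.

**Few Directions.** We have $\xi_\alpha\le\chi_\alpha\log K+\chi_\alpha e^{\xi_\alpha}/K$. The first term contributes $Z_0\log K$. The second contributes at most $\frac2K\,\mathbb E\sum_\alpha\chi_\alpha\|c_\alpha\|$. Each of the $K$ directions accounts for at most $Z_0$ of this expectation. $\square$

## 6. Transfer from Vectors to Matrices

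**Theorem 6.1 (Compensated Matrix Sums).** Every adapted process $G_t\in\mathbb R^{m\times n}$ satisfies
$$
\mathbb E\|\mathcal M[G]\|\le C\Big(\mu+\min\{\Gamma^2,\ \log(1+\log n)\}\Big)\,\mathbb E\,\mathrm{Rad}(G).
$$
The inequality also holds with the factor $C(1+\log n)$.

*Proof.* Both sides are continuous in the transition probabilities, so we may take these to be dyadic rationals. Apply Corollary 3.3 on every path. The resulting levels are adapted. It suffices to bound any finite sum of levels and pass to the limit.

**Passing to a Vector.** Apply Lemma 4.2 to level $l$, obtaining $\tau_j^l,h_j^l,\xi_j^l,y_j^l$. Let $J=\lfloor\log_2n\rfloor$. Let $e_j\in\mathbb R^n$ be the indicator of the integers in $(2^{j-1},2^j]$, for $0\le j\le J$.

For $2^j\le k<2^{j+1}$, we have $\|\cdot\|_{(k)}\le2\|\cdot\|_{(2^j)}$. Lemma 4.2, the triangle inequality and Fan dominance therefore give
$$
\|\mathcal M[G]\|\le C\Big\|\sum_l\sum_{j=0}^J2^ly_j^l\,e_j\Big\|.
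$$
We treat the four summands of $y_j^l$ separately.

**Indicator Terms.** Coordinate $i$ of $\sum_{l,j}2^l\mathbf 1\{\tau_j^l<\infty\}e_j$ is at most $a_i$. By (4), Fan dominance and Jensen's inequality,
$$
Z_0:=\mathbb E\Big\|\sum_{l,j}2^l\mathbf 1\{\tau_j^l<\infty\}e_j\Big\|\le C\,\mathbb E\|b\|\le C\,\mathbb E\,\mathrm{Rad}(G).
$$

**Compensator Terms.** Apply (7) to $x_t=\sum_{l,j}2^l\mathbf 1\{\tau_j^l=t\}e_j$. The terms $h_j^l$ contribute at most $\mu Z_0$. Since $\mathbb Eh_j^l=\mathbb P(\tau_j^l<\infty)$, the triangle inequality over $j$ also bounds them by $(J+1)Z_0$.

**Light Terms.** By Lemma 5.3, the terms $\xi_j^l$ contribute at most
$$
\min\{2+4\Gamma^2,\ 2+\log(J+1)\}\,Z_0 .
$$

**Logarithmic Terms.** In coordinate $i$, these sum to at most $\sum_l2^l\log_+(\rho_T^l/i)\le(\mathsf Ha)_i$. Observe that
$$
\sum_{i\le k}(\mathsf Hx)_i=\sum_jx_j\min\{1,k/j\},
$$
with weights that are nonincreasing in $j$. Summation by parts shows that (4) remains valid with $\mathsf Ha,\mathsf Hb$ in place of $a,b$. These terms thus contribute at most $C\,\mathbb E\|\mathsf Hb\|$, which is at most $C\mu\,\mathbb E\,\mathrm{Rad}(G)$ by Lemma 5.2. We also have $\mathsf Hb\le(1+\log n)b$ coordinatewise.

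Adding the four contributions proves both claims. $\square$

*Proof of Theorem 1.1.* A matrix learner gives a vector learner if we feed it diagonal gains and play the diagonals of its predictions. Hence $A_{\rm vec}\le A_{\rm mat}$.

Lemmas 5.1 and 5.2 give $\mu\le2A_{\rm vec}$ and $\Gamma^2\le CA_{\rm vec}^3$. Substitute these into Theorem 6.1 and apply Lemma 2.1. $\square$

## 7. Special Case: Schatten Norms

**Corollary 7.1 (Sharp Schatten Constants).** For the Schatten-$p$ norm on $\mathbb R^{m\times n}$, with $1\le p\le\infty$,
$$
C^{-1}\min\{p,\,1+\log n\}\le A_{\rm mat}\le C\min\{p,\,1+\log n\}.
$$

*Proof.* **Lower Bound.** Let $N=\lceil e^{2\mu}\rceil$. If $N\le n$, apply (8) to $N$ standard basis vectors to get $2\le N^{1/p}$. In all cases, therefore, $\log N\ge\min\{p\log2,\log n\}$. Now use $1\le\mu\le2A_{\rm vec}\le2A_{\rm mat}$.

**Upper Bound.** By Theorem 6.1, it suffices to show that $\mu\le Cp$ and $\Gamma\le C\sqrt p$ for $p<\infty$. For scalar processes, the two inequalities in (7) hold in $L^p$ with constants $p$ and $C\sqrt p$ (Garsia, 1973; Hitczenko, 1990). Summing over coordinates gives them in $L^p(\ell_p)$.

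To obtain first moments, let $\Lambda_t=\|\sum_{s\le t}x_s\|_p$ in the first case and $\Lambda_t=\|(\sum_{s\le t}d_s^2)^{1/2}\|_p$ in the second. Phase $r\in\mathbb Z$ consists of the rounds with $2^r<\Lambda_t\le2^{r+1}$, and $\tau_r$ is its first round. In the second case $\Lambda_t$ is predictable, so restricting to a phase preserves the martingale property.

Round $\tau_r$ contributes at most $2^{r+1}\mathbb P(\tau_r<\infty)$ to the left side of (7). Conditionally on $\mathcal F_{\tau_r}$, the $L^p(\ell_p)$ inequalities bound the rest of the phase by $p\,2^{r+1}$ and $C\sqrt p\,2^{r+1}$, respectively. Finally,
$$
\sum_r2^r\,\mathbb P(\tau_r<\infty)\le2\,\mathbb E\Lambda_T.\qquad\square
$$

**Remark 7.2.** The case $p=\infty$ shows that the bound $C(1+\log n)$ in Theorem 1.1 cannot be improved uniformly over norms. At $p=1$, the constant is independent of the dimension, although the trace class is not a UMD space.

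## 8. Conclusion

In every unitarily invariant geometry, regret within a dimension-free factor of the empirical Rademacher complexity is achievable for matrices exactly when it is achievable for vectors. The two optimal factors differ by at most an absolute multiple and an additive $O(\log\log n)$ term. For Schatten norms they have the same order.

Two questions remain. We do not know whether $A_{\rm mat}\le CA_{\rm vec}$ always holds. Also, although the truncation is explicit, the final learner comes from a minimax argument, and we make no claim about its running time.
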